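# Minimax Estimation of Conditional Optimal Transport Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately the squared conditional 2-Wasserstein distance can be estimated from $n$ unpaired samples. Suppose the covariates have dimension $k$, the outcomes have dimension $d$, and the conditional laws are Lipschitz in $W_1$. The minimax rate is then $n^{-1/(k+\max\{(d-1)/2,\,2\})}$. For $d\ge3$ this improves on the best known rate $n^{-1/(k+d)}$, and for $d\ge5$ no binned plug-in estimator attains it. The upper bound rests on a decomposition of convex functions that removes one dimension from their metric entropy. The lower-bound constructions can be viewed as triangular flows whose speed varies with the covariate. For scalar outcomes, we also find the rate under $W_q$ regularity for every $q$.

## 1 Introduction

Comparing two conditional distributions $\eta(u\mid y)$ and $\nu(u\mid y)$ is a recurring task in machine learning and statistics. A natural measure of their discrepancy is the conditional optimal transport (COT) cost, the least cost of moving one joint law to the other with $y$ held fixed. For a conditional generative model, it measures the average error of the generated conditionals. In a randomized experiment with covariates $y$, it is the sharp lower bound on the mean squared individual treatment effect [Ji et al., 2023]. In such experiments the samples are unpaired, and a continuous covariate never takes the same value twice. The empirical measures therefore have no coupling that fixes $y$, and an estimator must pool nearby covariates.

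Lin et al. [2025] pool by binning. For conditional laws that are Lipschitz in $W_1$, they obtain the rate $n^{-1/(k+\max\{d,2\})}$ up to logarithms. To our knowledge, this is the best guarantee under that assumption, and the minimax rate has remained open. Without covariates, the quadratic cost is estimable at rate $n^{-2/d}$ in high dimension, which suggests the exponent $k+d/2$. Binning cannot improve on that exponent, but other estimators can.

We work in the conditional Wasserstein space of Kerrigan et al. [2024]. They show that absolutely continuous curves in this space are generated by *triangular* vector fields, which have no component along $y$. We construct distributions that are regular in $y$, hard to tell apart, and different in transport cost, and that can be viewed as endpoints of such curves. We make three contributions.

1. In Section 4, we give the minimax rate for $W_1$-Hölder conditional laws in all dimensions, with no assumption on the covariate distribution. We also show that binning is polynomially suboptimal when $d\ge5$.
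2. In Sections 5 and 6, we construct estimators that attain the rates. The first splits each dual potential into layers and pools a different number of neighbors for each layer. It applies to every $C^2$ cost. The second treats scalar outcomes under $W_q$ regularity.
3. In Section 7, we prove matching lower bounds using two explicit constructions. We also show that the rate of Lin et al. [2025] is optimal for the nonsmooth cost $|u-u'|$.

## 2 Related Work

**Conditional Optimal Transport.** Hosseini et al. [2023] study the static problem. Kerrigan et al. [2024] and Chemseddine et al. [2024] develop its dynamical form for generative modeling. On the statistical side, Baptista et al. [2024] propose estimators of conditional Brenier maps and analyze the Gaussian case. The closest work to ours is Lin et al. [2025], discussed above. Ji et al. [2023] estimate dual potentials and evaluate them on held-out data, obtaining bounds whose tightness depends on the estimated conditional laws. Our estimator for scalar outcomes follows their scheme.

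**Estimating Conditional Laws.** Wasserstein rates for estimating the conditional laws themselves appear in Backhoff et al. [2022], Bénézet et al. [2024] and Park et al. [2026]. Our target is a single functional of these laws, which can often be estimated faster.

**Estimating Transport Costs.** Chizat et al. [2020] and Manole and Niles-Weed [2024] derive the unconditional rate $n^{-2/d}$ from the entropy of convex functions. Lower bounds are given by Niles-Weed and Rigollet [2022], Manole and Niles-Weed [2024] and Kato and Wang [2026]. Hundrieser et al. [2024] observe that potentials have smaller entropy when one marginal has low-dimensional support. Lemma 2(b) uses the same mechanism, although our measures may have full support. Our testing argument is the moment-matching method of Lepski et al. [1999] and Cai and Low [2011].

## 3 Background and Notation

Let $Y=[0,1]^k$ carry the sup norm and $U=[-1,1]^d$ the Euclidean norm. For a probability measure $\mu$ on $Y$, let $\mathbb P^\mu(Y\times U)$ be the set of joint laws with $Y$-marginal $\mu$. The conditional law of $\eta$ at $y$ is $\eta^y$. For measures on $U$, we write $W_q$ for the $q$-Wasserstein distance and $T_c$ for the optimal transport cost under a continuous cost $c:U\times U\to\mathbb R$.

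### 3.1 Conditional Transport Costs

A coupling of $\eta,\nu\in\mathbb P^\mu(Y\times U)$ is *triangular* if its two $Y$-components agree almost surely. Minimizing over such couplings amounts to solving one transport problem for each $y$ [Hosseini et al., 2023; Kerrigan et al., 2024]:
$$
V_c(\eta,\nu):=\min_{\gamma\text{ triangular}}\int c(u,u')\,d\gamma=\int_Y T_c(\eta^y,\nu^y)\,d\mu(y).
$$
For $c(u,u')=|u-u'|^2$ we write $V$. This is the squared conditional Wasserstein distance $W_2^\mu(\eta,\nu)^2$.

### 3.2 The Estimation Problem

We observe two independent i.i.d. samples, $(y_i,u_i)_{i\le n}$ from $\eta$ and $(y_i',u_i')_{i\le n}$ from $\nu$.

**Definition 1 (Hölder Conditionals).** Fix $\beta\in(0,1]$, $L>0$ and $q\in[1,\infty]$. The class $\mathcal H_q$ consists of all pairs $(\eta,\nu)$ with a common $Y$-marginal and with versions of the conditionals satisfying
$$
\max\{W_q(\eta^y,\eta^{y'}),\,W_q(\nu^y,\nu^{y'})\}\le L|y-y'|^\beta\qquad\text{for all }y,y'\in Y.
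$$
The minimax risk is $R_n=\inf_{\hat V}\sup_{(\eta,\nu)\in\mathcal H_q}\mathbb E|\hat V-V(\eta,\nu)|$.

The marginal $\mu$ is arbitrary and unknown, and no measure is required to have a density. The classes shrink as $q$ grows, so $\mathcal H_1$ is the largest. Throughout, we set
$$
\kappa=k/\beta\ge1,\qquad s=\max\{(d-1)/2,\,2\}.
$$
Constants in $\lesssim$ may depend on $k,d,\beta,L,q$ and the cost. All rates are stated for sufficiently large $n$.

## 4 Minimax Rates

Our main result identifies the exponent of the minimax risk.

**Theorem 1 (Minimax Rate).** *Let*
$$
D=\max\Big\{\kappa+\frac{d-1}{2},\ 2+\frac\kappa q\Big\}.
$$
*Suppose that $q=1$, or $d=1$, or $d\ge5$. Then, for a constant $C$ depending only on $q$,*
$$
n^{-1/D}(\log n)^{-C}\lesssim R_n\lesssim n^{-1/D}(\log n)^2 .
$$
*The lower bound holds for all $d$ and $q$. One may take $C=1$ when $q=1$ or $d\ge5$.*

Informally, the two terms in $D$ correspond to two ways of hiding a change in cost. In the first, all the mass moves a short distance away from a sheet of dimension $d-1$. In the second, a small amount of mass moves a long distance. Larger $q$ penalizes only the second kind of motion.

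We next show that tuning the bins of the usual estimator does not give this rate. Take $\mu$ to be uniform, and divide $Y$ into $N^k\le n$ equal cubes $Q$. Let $\hat\eta_Q,\hat\nu_Q$ be the empirical laws of the outcomes in $Q$, set to $\delta_0$ when there are none. The *binned plug-in estimator* is $\hat V_N=N^{-k}\sum_QW_2^2(\hat\eta_Q,\hat\nu_Q)$.

**Proposition 1 (Binning is Suboptimal).** *For every $q$, and uniformly in $N$, the worst-case risk of $\hat V_N$ over pairs in $\mathcal H_q$ with uniform $\mu$ is $\gtrsim n^{-1/(\kappa+d/2)}$.*

## 5 Skeleton Decomposition and Multiscale Estimation

Smooth transport costs depend on the marginals only through integrals of convex functions. Let $\mathcal C$ be the class of convex 1-Lipschitz functions $\phi$ on $U$ with $\phi(0)=0$. For probability measures $\rho,\tilde\rho$, put
$$
\|\rho-\tilde\rho\|_{\mathcal C}=\sup_{\phi\in\mathcal C}\Big|\int\phi\,d(\rho-\tilde\rho)\Big| .
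$$
The following consequence of duality is standard.

**Lemma 1 (Convex Tests Control Smooth Costs).** *If $c\in C^2(U\times U)$, then*
$$
|T_c(\rho,\rho')-T_c(\tilde\rho,\tilde\rho')|\lesssim\|\rho-\tilde\rho\|_{\mathcal C}+\|\rho'-\tilde\rho'\|_{\mathcal C}.
$$

It therefore suffices to estimate $\int\phi\,d\eta^y$ uniformly over $\mathcal C$. When we average a test function over neighbors of $y$, the bias is proportional to its Lipschitz constant. The stochastic error is governed by the entropy of the test class. We will show that the steep part of a convex function has small entropy, so it needs few neighbors. The remaining part is nearly flat, so it tolerates many.

**Skeleton Approximation.** For $\phi\in\mathcal C$, let $\phi^*(p)=\max_{u\in U}\{\langle p,u\rangle-\phi(u)\}$. For $j\ge0$, define
$$
\Sigma_j=\{p\in[-1,1]^d: p_i\in2^{-j}\mathbb Z\text{ for some }i\},\qquad
S_j\phi(u)=\max_{p\in\Sigma_j}\{\langle p,u\rangle-\phi^*(p)\}.
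$$
Thus $S_j\phi$ retains the supporting planes of $\phi$ whose slopes lie on the walls of a grid. Let $\mathcal N(\varepsilon,\mathcal F)$ denote the covering number of $\mathcal F$ in the sup norm.

**Lemma 2 (Skeleton Decomposition).** *For every $j\ge0$:*

*(a) For each $\phi\in\mathcal C$, the function $\phi-S_j\phi$ is $\sqrt d\,2^{-j}$-Lipschitz and takes values in $[0,\,2\sqrt d\,2^{-j}]$.*

*(b) If $d\ge2$, then $\log\mathcal N(\varepsilon,S_j\mathcal C)\lesssim2^j\varepsilon^{-(d-1)/2}$. If $d=1$, then $\log\mathcal N(\varepsilon,S_j\mathcal C)\lesssim2^j\varepsilon^{-1/2}$.*

For comparison, $\mathcal C$ itself has entropy of order $\varepsilon^{-d/2}$.

**Example: Kinks and Curvature.** For $\phi(u)=|u_1|$ we have $S_0\phi=\phi$, so the kink is captured at the first level. The same formula applied to $\phi(u)=|u|^2/2$ gives $\phi-S_j\phi=\operatorname{dist}(\cdot,\Sigma_j)^2/2$. Curvature is thus spread across the levels, with slopes that decrease geometrically.

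**The Estimator.** In this section and the next, we take $2n$ observations from each law and hold out the second halves. This affects only constants. Let $\hat\eta^y_m$ be the empirical law of the outcomes at the $m$ nearest neighbors of $y$ among $y_1,\dots,y_n$, with ties broken by index. Define the layers $\Delta_0\phi=S_0\phi$ and $\Delta_j\phi=S_j\phi-S_{j-1}\phi$ for $j\ge1$. Set
$$
\varepsilon_j=\big(2^{-j(\kappa-1)}/n\big)^{1/(\kappa+s)},\qquad m_j=\lceil2^j\varepsilon_j^{-s}\rceil,\qquad J=\lfloor\log_2(1/\varepsilon_0)\rfloor .
$$
Our estimate of $\int\phi\,d\eta^y$ is
$$
\hat\Lambda^y(\phi)=\sum_{j=0}^J\int\Delta_j\phi\,d\hat\eta^y_{m_j}.
$$
This functional is nonlinear in $\phi$, so we project it onto probability measures. Fix a finite $1/n$-net, in $W_1$, of the probability measures on $U$. Let $\hat\eta^y$ be the first element $\rho$ of the net that minimizes $\sup_{\phi\in\mathcal C}|\hat\Lambda^y(\phi)-\int\phi\,d\rho|$. Construct $\hat\nu^y$ in the same way, and put
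$$
\hat V_c=\frac1n\sum_{i=n+1}^{2n}T_c(\hat\eta^{y_i},\hat\nu^{y_i}).
$$

**Theorem 2 (Upper Bound for Smooth Costs).** *Let $\ell_n=(\log n)^{\mathbf 1\{\kappa=1\}+\mathbf 1\{d=5\}}$. Uniformly over $\mathcal H_1$,*
$$
\mathbb E\int\|\hat\eta^y-\eta^y\|_{\mathcal C}\,d\mu(y)\lesssim\ell_n\,n^{-1/(\kappa+s)} .
$$
*Consequently, $\mathbb E|\hat V_c-V_c|\lesssim\ell_n\,n^{-1/(\kappa+s)}$ for every $c\in C^2(U\times U)$.*

The theorem covers $W_p^\mu(\eta,\nu)^p$ for all $p\ge2$. Applied to $c$ and $-c$, it estimates both endpoints of the range of $\mathbb E\,c(u,u')$ over triangular couplings.

## 6 Scalar Outcomes

When $d=1$, Theorem 2 gives the exponent $\kappa+2$ of nonparametric regression. For every $q>1$, the cost can be estimated faster than this.

**Theorem 3 (Upper Bound for Scalar Outcomes).** *Let $d=1$ and $q\in[1,\infty]$. There is an estimator such that, uniformly over $\mathcal H_q$,*
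$$
\mathbb E|\hat V-V|\lesssim(\log n)^{3/2}\,n^{-1/\max\{\kappa,\ 2+\kappa/q\}} .
$$

For instance, $W_\infty$-Lipschitz conditionals with one or two covariates allow the parametric rate, up to logarithms.

Let $F^y,G^y$ be the conditional distribution functions. Once the sign of $F^y(u)-G^y(v)$ is known for all $u,v$, the cost is a linear functional of $(\eta,\nu)$. We estimate this sign by combining confidence bounds from neighborhoods of all sizes, and evaluate the linear functional on held-out data. Small neighborhoods resolve large gaps between $F^y$ and $G^y$, while large neighborhoods resolve small gaps.

## 7 Lower Bounds

Let $\mu$ be uniform, and divide $Y$ into $N^k$ equal cubes $Q$. Let $b(y)\in[0,1]$ be $2N$ times the distance from $y$ to the union of their boundaries. The average of $b$ over each cube is $1/(k+1)$.

For each cube, choose a curve $(\rho^Q_\tau)_{0\le\tau\le1}$ of measures on $U$, with velocity field $v^Q_\tau$. All curves start at the same measure $\rho_0$. Informally, we transport $\mu\otimes\rho_0$ for unit time along the triangular field
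$$
(y,u)\mapsto\big(0,\ b(y)\,v^Q_{\tau b(y)}(u)\big),\qquad y\in Q .
$$
The resulting law has conditionals $\eta^y=\rho^Q_{b(y)}$. Since the field vanishes between cubes, the curves can be chosen independently. A bound on their speed then gives regularity in $y$.

**Lemma 3 (Speed Controls Regularity).** *Suppose $W_q(\rho^Q_\tau,\rho^Q_{\tau'})\le A|\tau-\tau'|$ for all $Q,\tau,\tau'$. Then $W_q(\eta^y,\eta^{y'})\le2AN^\beta|y-y'|^\beta$.*

We use two flows. The first is a geodesic in the conditional Wasserstein space, which splits each atom on a sheet into two atoms of unknown relative mass. The second carries mass between two large atoms through a thin channel. The density in the channel stays constant, so samples from it reveal nothing about the direction of flow. In both cases, the cost encodes the average absolute value of many weakly observed parameters.

**Theorem 4 (Lower Bounds).** *The following hold for every $d\ge1$, even when $\mu$ is uniform and $\nu^y$ is known and independent of $y$.*

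*(a) For all $q$, $\ R_n\gtrsim n^{-1/(\kappa+(d-1)/2)}/\log n$.*

*(b) For $q<\infty$, $\ R_n\gtrsim n^{-1/(2+\kappa/q)}/(\log n)^{2q-1}$. For $q=\infty$, $\ R_n\gtrsim n^{-1/2}$.*

A variant of the construction shows that Theorem 2 needs smoothness of the cost.

**Proposition 2 (Distance Cost).** *For $c(u,u')=|u-u'|$, the minimax risk for estimating $V_c$ over $\mathcal H_1$ is $\gtrsim n^{-1/(\kappa+\max\{d,2\})}/\log n$.*

## 8 Conclusion

We have found the minimax exponent for estimating the quadratic COT cost under $W_1$-Hölder conditionals, in all dimensions. For large $d$, the hardest distributions concentrate near a hypersurface on which the dual potential has a kink. The skeleton decomposition isolates such kinks and allows the rest of the potential to be averaged over larger neighborhoods.

**Limitations.** Our bounds match only up to logarithms. For the smaller classes with $q>1$ and $d\in\{2,3,4\}$, we show only that the exponent lies between $D$ and $\kappa+2$. The estimators use the regularity parameters. The estimator of Section 5 involves a nonconvex optimization, and we do not know whether its rate is attainable in polynomial time for $d\ge5$.

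## A Proofs: Section 4

**Proof of Theorem 1.** The lower bound is Theorem 4. If $q=1$ or $d\ge5$, then $D=\kappa+s$, and Theorem 2 applies because $\mathcal H_q\subseteq\mathcal H_1$. If $d=1$, apply Theorem 3. ∎

**Proof of Proposition 1.** Write $m=n/N^k\ge1$.

**Step one: stochastic error.** Let $\eta^y=\nu^y$ be uniform on $U$, so that $V=0$. By a volume bound, a uniform point of $U$ has expected squared distance $\gtrsim l^{-2/d}$ from any set of $l$ points. Each cube contains an $\eta$-sample with probability at least $1-e^{-1}$. The support of $\hat\nu_Q$ is independent of the $\eta$-samples and has expected size at most $1+m$. Jensen's inequality gives $\mathbb E\hat V_N\gtrsim m^{-2/d}$. This proves the proposition when $m$ is below any fixed constant $m_0$.

**Step two: bias.** Suppose $m\ge m_0$. We place all outcomes on one coordinate axis, identified with $[-1,1]$. Let $a=\min\{1,L\}N^{-\beta}/(2\pi)$. Let $\eta^y$ be the point mass at $a\sin(2\pi Ny^{(1)})$, where $y^{(1)}$ is the first coordinate of $y$, and let $\nu^y=(\delta_{-1}+\delta_1)/2$. This pair lies in $\mathcal H_\infty$, and $V=1+a^2/2$.

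Let $\Gamma(\rho,\rho')$ be the maximum of $\mathbb E[uu']$ over couplings. Then
$$
W_2^2(\hat\eta_Q,\hat\nu_Q)\le1+a^2-2\Gamma(\hat\eta_Q,\hat\nu_Q).
$$
The population laws $\eta_Q,\nu_Q$ within a cube have $\Gamma(\eta_Q,\nu_Q)=2a/\pi$, attained by matching signs. Gluing couplings gives
$$
\mathbb E|\Gamma(\hat\eta_Q,\hat\nu_Q)-2a/\pi|\le\mathbb EW_1(\hat\eta_Q,\eta_Q)+a\,\mathbb EW_1(\hat\nu_Q,\nu_Q)\lesssim a/\sqrt m .
$$
Here we used that $l$ samples on an interval of length $h$ have expected $W_1$ error at most $h/\sqrt l$, and averaged over the binomial counts. For $m_0$ large, it follows that $\mathbb E\Gamma(\hat\eta_Q,\hat\nu_Q)\ge a/2$. Hence $V-\mathbb E\hat V_N\ge a-a^2/2\ge a/2$.

With $x=N^{-\beta}$, the two steps show that the risk is $\gtrsim\max\{x,(nx^\kappa)^{-2/d}\}\ge n^{-1/(\kappa+d/2)}$. ∎

## B Proofs: Section 5

### B.1 Convex Potentials

**Proof of Lemma 1.** Let $B$ bound the norms of the gradient and Hessian of $c$. By Kantorovich duality, $T_c(\rho,\rho')=\int f\,d\rho+\int g\,d\rho'$ for a pair satisfying
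$$
f(u)=\min_{u'}\{c(u,u')-g(u')\},\qquad g(u')=\min_u\{c(u,u')-f(u)\}.
$$
The function $B|u|^2/2-f(u)$ is a supremum of convex $B(1+\sqrt d)$-Lipschitz functions. The function $B|u|^2/2$ is convex and $B\sqrt d$-Lipschitz. Therefore
$$
\Big|\int f\,d(\rho-\tilde\rho)\Big|\le B(1+2\sqrt d)\|\rho-\tilde\rho\|_{\mathcal C},
$$
and likewise for $g$. The pair $(f,g)$ is dual feasible for $(\tilde\rho,\tilde\rho')$, which bounds $T_c(\rho,\rho')-T_c(\tilde\rho,\tilde\rho')$ from above. Exchanging the two pairs of measures gives the other direction. ∎

We use the following theorem of Bronshtein [1976]. For $r\ge1$, the convex functions on $[-1,1]^r$ that are $B$-Lipschitz and bounded by $B$ have sup-norm entropy at most $C_{r,B}\,\varepsilon^{-r/2}$.

**Proof of Lemma 2.**

**Part (a).** Both $\phi$ and $S_j\phi$ are convex and Lipschitz. Fix an interior point $u$ at which both are differentiable. The function $\ell(p)=\langle p,u\rangle-\phi^*(p)$ is concave. It attains its maximum $\phi(u)$ at $p_0=\nabla\phi(u)\in[-1,1]^d$.

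Let $P\subseteq[-1,1]^d$ be a closed grid cube of side $2^{-j}$ containing $p_0$. Its boundary lies in $\Sigma_j$, and its interior is disjoint from $\Sigma_j$. Let $p_1$ maximize $\ell$ over $\Sigma_j$. The segment from $p_0$ to $p_1$ meets $\partial P$ at some point $p_2$. By concavity,
$$
\ell(p_2)\ge\min\{\ell(p_0),\ell(p_1)\}=\ell(p_1).
$$
Thus $p_2$ also maximizes $\ell$ over $\Sigma_j$. It is therefore a subgradient of $S_j\phi$ at $u$, so $p_2=\nabla S_j\phi(u)$. Since $p_0,p_2\in P$, we obtain $|\nabla(\phi-S_j\phi)(u)|\le\sqrt d\,2^{-j}$. This holds almost everywhere on the convex set $U$, which proves the Lipschitz bound.

Next, $\ell$ is $2\sqrt d$-Lipschitz and $p_0$ is within $2^{-j}$ of $\Sigma_j$. Hence $0\le\phi(u)-S_j\phi(u)\le2\sqrt d\,2^{-j}$. By continuity, this holds on all of $U$.

**Part (b).** The set $\Sigma_j$ is the union of $d(2^{j+1}+1)$ walls $\{p_i=z\}$, where $z\in2^{-j}\mathbb Z\cap[-1,1]$. Writing $u_{-i}$ for $u$ with coordinate $i$ removed, we have
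$$
S_j\phi(u)=\max_{i,z}\{zu_i+\psi_{i,z}(u_{-i})\},\qquad
\psi_{i,z}(w)=\max_{p\in[-1,1]^d:\,p_i=z}\{\langle p_{-i},w\rangle-\phi^*(p)\}.
$$
Each $\psi_{i,z}$ is a convex $\sqrt d$-Lipschitz function of $d-1$ variables. It is bounded by $3d$, because $0\le\phi^*\le2d$ on $[-1,1]^d$. Approximating every $\psi_{i,z}$ within $\varepsilon$ approximates the maximum within $\varepsilon$. Summing Bronshtein's bound over the walls proves the claim for $d\ge2$. For $d=1$, each $\psi_{i,z}$ is a constant in $[-3,3]$, and this interval has entropy $\lesssim\varepsilon^{-1/2}$. ∎

### B.2 The Multiscale Estimator

Let $r_m(y)$ be the distance from $y$ to its $m$-th nearest neighbor among $y_1,\dots,y_n$. We include a proof of the following standard bound.

**Lemma 4 (Nearest-Neighbor Radii).** *For every $\mu$ and $1\le m\le n$, $\ \mathbb E\int r_m(y)^\beta\,d\mu(y)\le4(m/n)^{1/\kappa}$.*

**Proof.** By Jensen's inequality, it suffices to treat $\beta=1$. Draw $y\sim\mu$ independently, so that the $n+1$ points are exchangeable.

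Suppose $k\ge2$. For $r\le1$, partition $Y$ into at most $(2/r)^k$ cubes of side at most $r$. At most $m(2/r)^k$ points lie in cubes containing $m$ or fewer points. Every other point has $m$ neighbors within distance $r$. Hence $\Pr(r_m(y)>r)\le(r_0/r)^k$, where $r_0=2(m/n)^{1/k}$. Integrating gives $\mathbb Er_m(y)\le2r_0$.

Suppose $k=1$. Sort the points and cover them by disjoint blocks of $m+1$ consecutive points, together with the block of the last $m+1$ points. The lengths of these blocks sum to at most $2$. Each point's radius is at most the length of a block containing it. Thus $\mathbb Er_m(y)\le2(m+1)/(n+1)\le4m/n$. ∎

We also use Dudley's entropy bound, combined with symmetrization. If $x_1,\dots,x_m$ are independent, not necessarily identically distributed, and $\mathcal F$ is uniformly bounded by $B$, then for $0<\delta\le B$,
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\big(f(x_i)-\mathbb Ef(x_i)\big)\Big|\lesssim\delta+\frac1{\sqrt m}\int_\delta^{2B}\sqrt{1+\log\mathcal N(\varepsilon,\mathcal F)}\,d\varepsilon. \tag{1}
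$$

**Proof of Theorem 2.** The class $\mathcal C$ is separable and each $S_j$ is continuous in the sup norm, so all suprema below are measurable. The definition of $\varepsilon_j$ gives
$$
1\le2^j\varepsilon_j^{-s}=n(2^j\varepsilon_j)^\kappa .
$$
For $j\le J$ we have $2^j\varepsilon_j\le2^J\varepsilon_0\le1$, since $\kappa\ge1$. It follows that
$$
m_j\le n,\qquad 2^{-j}(m_j/n)^{1/\kappa}\le2\varepsilon_j,\qquad 2^j/m_j\le\varepsilon_j^s. \tag{2}
$$
Let $\bar\eta^y_m$ be the average of $\eta^{y_i}$ over the $m$ nearest neighbors of $y$.

**Step one: bias of a layer.** Mixing optimal couplings gives $W_1(\bar\eta_m^y,\eta^y)\le Lr_m(y)^\beta$. By Lemma 2(a), $\Delta_j\phi$ is $3\sqrt d\,2^{-j}$-Lipschitz. Lemma 4 and (2) now give
$$
\mathbb E\int\sup_{\phi\in\mathcal C}\Big|\int\Delta_j\phi\,d(\bar\eta^y_{m_j}-\eta^y)\Big|\,d\mu(y)\lesssim2^{-j}(m_j/n)^{1/\kappa}\lesssim\varepsilon_j .
$$

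**Step two: stochastic error of a layer.** Fix $y$ and condition on the covariates. The outcomes at the neighbors are independent, with average law $\bar\eta^y_{m_j}$. The class $\Delta_j\mathcal C$ is uniformly bounded. Taking differences of covers shows that it satisfies the entropy bound of Lemma 2(b), up to a constant. Apply (1) with $\delta=\varepsilon_j$. By (2), the second term of (1) is bounded, up to a constant, as follows.

- If $d\le4$, then $s=2$ and the integral converges at zero. The bound is $\sqrt{2^j/m_j}\le\varepsilon_j$.
- If $d=5$, the bound is $\sqrt{2^j/m_j}\,\log(e/\varepsilon_j)\lesssim\varepsilon_j\log n$.
- If $d\ge6$, the bound is $\sqrt{2^j/m_j}\,\varepsilon_j^{1-s/2}\le\varepsilon_j$.

**Step three: summing the layers.** We have $\sum_{j\le J}\Delta_j\phi=S_J\phi$ and $\|\phi-S_J\phi\|_\infty\lesssim2^{-J}\le2\varepsilon_0$. Set $e(y)=\sup_{\phi\in\mathcal C}|\hat\Lambda^y(\phi)-\int\phi\,d\eta^y|$. The first two steps give
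$$
\mathbb E\int e(y)\,d\mu(y)\lesssim(\log n)^{\mathbf 1\{d=5\}}\sum_{j=0}^J\varepsilon_j\lesssim\ell_n\varepsilon_0 .
$$
Indeed, the sum is geometric when $\kappa>1$, and it has $O(\log n)$ equal terms when $\kappa=1$.

Some element of the net is within $1/n$ of $\eta^y$ in $W_1$, and hence in $\|\cdot\|_{\mathcal C}$. By the choice of $\hat\eta^y$, we get $\|\hat\eta^y-\eta^y\|_{\mathcal C}\le2e(y)+1/n$. This proves the first claim, and the same argument applies to $\nu$.

**Step four: the cost.** Given the first halves of the samples, $\hat V_c$ is an average of $n$ bounded i.i.d. variables with mean $\int T_c(\hat\eta^y,\hat\nu^y)\,d\mu(y)$. Lemma 1 yields $\mathbb E|\hat V_c-V_c|\lesssim n^{-1/2}+\ell_n\varepsilon_0\lesssim\ell_n\varepsilon_0$. ∎

## C Proofs: Section 6

**Proof of Theorem 3.** Let $\Omega=\{(u,v):-1\le u<v\le1\}$. For $x,x'\in[-1,1]$,
$$
(x'-x)_+^2=2\iint_\Omega\mathbf 1\{x\le u,\ x'>v\}\,du\,dv .
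$$
The quantile coupling of $\eta^y$ and $\nu^y$ is optimal. Under it, the event in the integrand has probability $(F^y(u)-G^y(v))_+$. Hence $V=H(\eta,\nu)+H(\nu,\eta)$, where
$$
H(\eta,\nu)=2\int_Y\iint_\Omega(F^y(u)-G^y(v))_+\,du\,dv\,d\mu(y).
$$
By symmetry, it suffices to estimate $H(\eta,\nu)$.

**Step one: confidence bounds.** Fix $y$ and suppress it from the notation. Let $m$ range over the powers of two in $[1,n]$. Let $\hat F_m$ and $\bar F_m$ be the distribution functions of $\hat\eta^y_m$ and $\bar\eta^y_m$, and define $\hat G_m,\bar G_m$ from the other sample. In this proof, $r_m$ denotes the larger of the two nearest-neighbor radii. Put
$$
t_m=C_0\sqrt{(\log n)/m},\qquad a_m=Lr_m^\beta\,t_m^{-1/q}.
$$
Condition on the covariates. Half-lines form a VC class, so $\mathbb E\|\hat F_m-\bar F_m\|_\infty\lesssim m^{-1/2}$. Take $C_0$ to be a large absolute constant. McDiarmid's inequality and a union bound show that, with probability at least $1-1/n$,
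$$
\|\hat F_m-\bar F_m\|_\infty\le t_m\quad\text{and}\quad\|\hat G_m-\bar G_m\|_\infty\le t_m\qquad\text{for all }m. \tag{3}
$$

We have $W_q(\bar\eta_m^y,\eta^y)\le Lr_m^\beta$. By Markov's inequality, there is a coupling of these laws whose displacement exceeds $a_m$ with probability at most $t_m$. Thus
$$
F(u-2a_m)-t_m\le\bar F_m(u-a_m)\le F(u)+t_m .
$$
Define $\hat F(u)=\max_m\{\hat F_m(u-a_m)-2t_m\}$, and define $\hat G$ likewise. On the event (3), for every $m,u,v$,
$$
F(u-2a_m)-4t_m\le\hat F(u)\le F(u),\qquad G(v-2a_m)-4t_m\le\hat G(v)\le G(v). \tag{4}
$$

**Step two: the estimator.** Let $\mathcal A^y=\{(u,v)\in\Omega:\hat F^y(u)>\hat G^y(v)\}$, and set
$$
\hat H=\frac2n\sum_{i=n+1}^{2n}\Big(\iint_{\mathcal A^{y_i}}\mathbf 1\{u_i\le u\}\,du\,dv-\iint_{\mathcal A^{y_i'}}\mathbf 1\{u_i'\le v\}\,du\,dv\Big).
$$
Given the first halves of the samples, $\hat H$ has variance $O(1/n)$. Its mean is $2\int\iint_{\mathcal A^y}(F^y(u)-G^y(v))\,du\,dv\,d\mu(y)$, which differs from $H(\eta,\nu)$ by
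$$
2\int_Y\iint_{\mathcal E^y}|F^y(u)-G^y(v)|\,du\,dv\,d\mu(y).
$$
Here $\mathcal E^y$ is the symmetric difference of $\mathcal A^y$ and $\{(u,v)\in\Omega:F^y(u)>G^y(v)\}$.

**Step three: the area of the errors.** Fix $y$ and assume (3). Let $(u,v)\in\mathcal E^y$ satisfy $F(u)-G(v)>4t_m$. Then $\hat F(u)\le\hat G(v)$, so (4) gives
$$
F(u-2a_m)\le G(v)+4t_m<F(u).
$$
Since $F$ is monotone, for each $v$ these inequalities confine $u$ to an interval of length $2a_m$.

If instead $(u,v)\in\mathcal E^y$ satisfies $G(v)-F(u)>4t_m$, then $\hat F(u)>\hat G(v)$. Now (4) gives $G(v-2a_m)<F(u)+4t_m<G(v)$, which confines $v$ in the same way for each $u$. Hence the part of $\mathcal E^y$ on which $|F(u)-G(v)|>4t_m$ has area at most $8a_m$.

Split $\mathcal E^y$ into the sets where $4t_m<|F(u)-G(v)|\le4\sqrt2\,t_m$. On what remains, $|F(u)-G(v)|\lesssim\sqrt{(\log n)/n}$. Therefore
$$
\iint_{\mathcal E^y}|F(u)-G(v)|\,du\,dv\lesssim\sqrt{\frac{\log n}{n}}+\sum_mt_m\min\{1,a_m\}.
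$$

**Step four: summing the scales.** The failure of (3) contributes $O(1/n)$ in expectation. Using $t_m\ge m^{-1/2}$ and Lemma 4, we obtain
$$
\mathbb E|\hat H-H(\eta,\nu)|\lesssim\sqrt{\log n}\,\Big(n^{-1/2}+\sum_mm^{-1/2}\min\big\{1,\ (m/n)^{1/\kappa}m^{1/(2q)}\big\}\Big).
$$
The two arguments of the minimum agree at $m_*=n^{2/(2+\kappa/q)}$. For $m\ge m_*$, the summand is at most $m_*^{-1/2}=n^{-1/(2+\kappa/q)}$. On $[1,m_*]$ it is a multiple of a power of $m$, so it is bounded by the larger of its endpoint values, $n^{-1/\kappa}$ and $m_*^{-1/2}$. There are $O(\log n)$ summands, which proves the theorem. ∎

## D Proofs: Section 7

### D.1 Regularity and Testing

**Proof of Lemma 3.** If $y,y'$ lie in the same cube, then $W_q(\eta^y,\eta^{y'})\le A|b(y)-b(y')|$. Otherwise, passing through $\rho_0$ gives the bound $A(b(y)+b(y'))$. In that case the segment from $y$ to $y'$ meets a cube boundary, so $b(y)+b(y')\le2N|y-y'|$. In both cases,
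$$
W_q(\eta^y,\eta^{y'})\le2A\min\{1,N|y-y'|\}\le2AN^\beta|y-y'|^\beta. \qquad\blacksquare
$$

Both constructions reduce to the following lemma.

**Lemma 5 (Estimating an Average of Absolute Values).** *Let $P$ be a probability measure on a space partitioned into $M$ cells of equal mass. Let $w$ satisfy $|w|\le t\le1$ and integrate to zero on each cell. For $\theta\in[-1,1]^M$, let $P_\theta$ have density $1+\theta_iw$ with respect to $P$ on cell $i$. Suppose that $nt^2\le M$ and that $M$ exceeds an absolute constant. Then every estimator of*
$$
\Psi(\theta)=\frac1M\sum_{i=1}^M|\theta_i|
$$
*from $n$ samples of $P_\theta$, possibly randomized, has worst-case expected error $\gtrsim1/\log M$.*

**Proof.** For each even $K\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $K$ and for which
$$
g:=\int|x|\,d\pi_1-\int|x|\,d\pi_0\gtrsim1/K .
$$
This is Lemma 1 of Cai and Low [2011], combined with Bernstein's estimate for polynomial approximation of $|x|$. Take $K$ to be the smallest even integer with $K\ge2\log_2M+5$. Let $\mathbf P_0,\mathbf P_1$ be the laws of the sample under the priors $\pi_0^{\otimes M},\pi_1^{\otimes M}$.

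The cell memberships have the same law for all $\theta$. Conditionally on them, both $\mathbf P_0$ and $\mathbf P_1$ factor over the cells. In a cell with $m$ observations $x_1,\dots,x_m$, the difference between the two densities is
$$
\sum_{I\subseteq[m],\,|I|>K}\Big(\int x^{|I|}\,d(\pi_1-\pi_0)\Big)\prod_{i\in I}w(x_i).
$$
The coefficients are at most $2$ in absolute value. The products are orthogonal under the reference measure, with squared norm at most $t^{2|I|}$. The total variation distance in this cell is therefore at most $\big(\sum_{l>K}\binom mlt^{2l}\big)^{1/2}$.

The count $m$ is binomial, so $\mathbb E\binom ml\le(n/M)^l/l!$. Summing over the cells and applying Jensen's inequality,
$$
\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le M\Big(\sum_{l>K}\frac1{l!}\Big)^{1/2}\le M\,2^{(1-K)/2}\le\frac14 .
$$

Under either prior, $\Psi$ has variance at most $1/M$. For large $M$, it is thus within $g/4$ of its mean with probability at least $7/8$. Threshold any estimator at the midpoint of the two means. Under one of the priors, the resulting test errs with probability at least $3/8$. Under that prior, the estimation error is at least $g/4$ with probability at least $1/4$. The risk is therefore at least $g/16$. ∎

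In each construction below, $\nu$ does not depend on $\theta$, so its sample serves only as extra randomness.

### D.2 The Two Flows

**Proof of Theorem 4.**

**Part (a).** Let $D_1=\kappa+(d-1)/2$, and set
$$
N=\lceil n^{1/(\beta D_1)}\rceil,\qquad a=\tfrac14\min\{1,L\}N^{-\beta}.
$$
Let $Z\subset[-1,1]^{d-1}$ be a grid of spacing $2\sqrt a$ with $\lfloor a^{-1/2}\rfloor+1$ points per axis. For $d=1$, $Z$ is a single point. Let $\nu^y$ be uniform on $Z\times\{-1,1\}$.

Given $\theta=(\theta_{Q,z})$, let $\rho^Q_\tau$ be the law of $(z,\tau a\sigma)$. Here $z$ is uniform on $Z$, and $\sigma\in\{-1,1\}$ has conditional mean $\theta_{Q,z}$. These curves have a common starting point and speed at most $a$ in $W_\infty$. Lemma 3 shows that $(\eta,\nu)\in\mathcal H_\infty\subseteq\mathcal H_q$.

We now compute the cost. The squared distance from $(z,\tau a\sigma)$ to $(z',\sigma')$ is
$$
(1-\tau a)^2+|z-z'|^2+4\tau a\,\mathbf 1\{\sigma\ne\sigma'\}\ \ge\ (1-\tau a)^2+4\tau a\,\mathbf 1\{(z,\sigma)\ne(z',\sigma')\}.
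$$
The inequality holds because distinct grid points have $|z-z'|^2\ge4a$, and it is an equality when $z=z'$. The least probability that $(z,\sigma)\ne(z',\sigma')$ is the total variation distance between their laws, namely $\sum_z|\theta_{Q,z}|/(2|Z|)$. It is attained by a coupling with $z=z'$. Setting $\tau=b(y)$ and integrating gives
$$
V(\eta,\nu)=\int_Y(1-ab(y))^2\,dy+\frac{2a}{k+1}\Psi(\theta).
$$
The first term does not depend on $\theta$.

An observation is a function of $(y,z,\sigma)$, whose density relative to the case $\theta=0$ is $1+\theta_{Q,z}\sigma$. Apply Lemma 5 with cells indexed by $(Q,z)$, with $w=\sigma$ and $t=1$. The number of cells satisfies $M=N^k|Z|\ge N^{\beta D_1}\ge n$ and $M\lesssim n$. Hence $R_n\gtrsim a/\log n\gtrsim n^{-1/D_1}/\log n$.

**Part (b).** We place all outcomes on one coordinate axis, identified with $[-1,1]$. For $q=\infty$, take $\eta^y=(1-p)\delta_0+p\delta_1$ and $\nu^y=\delta_0$. Then $V=p$, and estimating a Bernoulli mean has minimax risk $\gtrsim n^{-1/2}$.

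Let $q<\infty$, and take $\nu^y=(\delta_{-1}+\delta_1)/2$. For $0<\omega\le1/2$ and $|x|\le1/2$, define
$$
\rho[x]=\frac{1-\omega-x}2\,\delta_{-1}+\frac{1-\omega+x}2\,\delta_1+\omega\,\mathrm{Unif}[-1,1].
$$
Its quantile function is $p\mapsto(2p-1+x)/\omega$, clipped to $[-1,1]$. As $x$ varies, the mass $\omega$ in the channel moves with velocity $1/\omega$, and the rest is stationary. Minkowski's inequality gives
$$
W_q(\rho[x],\rho[x'])\le\omega^{1/q-1}|x-x'|. \tag{5}
$$
Moving the channel mass equally to the two atoms produces a measure whose squared distance to $\nu^y$ is $2|x|$. This modification affects mass $\omega$, and the cost takes values in $[0,4]$. Hence
$$
\big|W_2^2(\rho[x],\nu^y)-2|x|\big|\le4\omega. \tag{6}
$$

Now choose
$$
\varepsilon=n^{-1/(2+\kappa/q)},\qquad N=\lceil\varepsilon^{-1/(q\beta)}\rceil,\qquad t=\frac{\min\{1,L/2\}^q\,\varepsilon}{(\log n)^{2(q-1)}},\qquad\omega=\frac t{(\log n)^2},
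$$
and let $\rho^Q_\tau=\rho[\tau t\theta_Q/2]$. By (5), these curves have speed at most $A=t\omega^{1/q-1}/2$. We have
$$
2AN^\beta=\min\{1,L/2\}\,\varepsilon^{1/q}N^\beta\le L,
$$
so Lemma 3 gives $(\eta,\nu)\in\mathcal H_q$. By (6),
$$
\Big|V(\eta,\nu)-\frac t{k+1}\Psi(\theta)\Big|\le4\omega .
$$

On $Q\times U$, the density of $\eta$ relative to the case $\theta=0$ is $1+\theta_Qw$, where
$$
w(y,u)=\frac{t\,b(y)}{2(1-\omega)}\,u\,\mathbf 1\{|u|=1\}.
$$
This function is bounded by $t$ and has mean zero on each cell. With $M=N^k$, we have $nt^2\le n\varepsilon^2=\varepsilon^{-\kappa/q}\le M$. Moreover, $M\to\infty$ and $\log M\lesssim\log n$. Lemma 5 gives, for some $c_1>0$,
$$
R_n\ge\frac{c_1t}{\log n}-4\omega\gtrsim\frac{t}{\log n}\gtrsim\frac{\varepsilon}{(\log n)^{2q-1}}. \qquad\blacksquare
$$

**Proof of Proposition 2.** Take $q=1$ in part (b) above. The argument for (6) gives $\big|W_1(\rho[x],\nu^y)-|x|\big|\le2\omega$. The rest of the proof is unchanged and yields the lower bound $n^{-1/(\kappa+2)}/\log n$.

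For the other exponent, take $N=\lceil n^{1/(\beta(\kappa+d))}\rceil$ and $a=\frac14\min\{1,L\}N^{-\beta}$. Let $Z\subset[-\frac12,\frac12]^d$ be a grid of spacing $4a$ with $\lfloor1/(4a)\rfloor+1$ points per axis. Let $\rho^Q_\tau$ be the law of $z+\tau a\sigma e_d$, where $e_d$ is the last coordinate vector and $(z,\sigma)$ is drawn as in part (a). Let $\nu$ be the law obtained from this construction with $\theta=0$. By Lemma 3, the pair lies in $\mathcal H_\infty$.

Distinct atoms are at distance at least $2\tau a$, with equality when they share the same $z$. The total variation argument of part (a) therefore gives $V_c=a\Psi(\theta)/(k+1)$. The number of cells $M=N^k|Z|$ satisfies $n\le M\lesssim n$. Lemma 5 gives the lower bound $n^{-1/(\kappa+d)}/\log n$. ∎
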